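\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[2]{\bigskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{\bf Minimal number of sensor channels for the approximate observability of a PDE model of crystallization}
\author{Claude}
\date{Autonomous unpublished manuscript}

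\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the Chord Length Distribution (CLD) must be recorded to recover the Particle Size Distributions (PSDs) of $N$ distinct spheroidal shapes during a batch crystallization. We work in the model of Brivadis and Sacchelli, who treated $N=2$ using the entire CLD. The growth rates are $g_if(t)r^{-m}$ with $m\in\N$. Seeds and nucleation are unknown, and sizes are bounded, with no prescribed bound. A channel is a finite linear combination of histogram bins. When the $g_i$ have the same sign, we prove that the least number of channels giving approximate observability, in any positive time, is $N+1$ for even $m$ and $N+\lceil N/m\rceil$ for odd $m$. Below this number, we construct invisible solutions for every sensor. The upper bound holds for arbitrary signs, needs no geometric condition, and yields a convergent Back and Forth Nudging (BFN) algorithm.
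\end{abstract}

\section{Introduction}

The Particle Size Distribution (PSD) in a batch crystallizer is usually monitored indirectly. Probes such as the Focused Beam Reflectance Measurement scan the suspension and report the lengths of chords cut in the crystals. When several polymorphs are present, they all feed the same Chord Length Distribution (CLD), and a growth model is needed to tell them apart. The known observability results for this problem take the whole CLD as the output. A probe, however, delivers finitely many counts at each instant. We ask whether finitely many can be enough, and how many.

The closest earlier results are the following.
\textit{(i)} Brivadis and Sacchelli \cite{BS1} modelled the CLD of spheroids and proved that it determines the PSD of a single shape. They also treated a mixture of spheres and elongated spheroids with size-independent growth.
\textit{(ii)} In \cite{BS2}, they proved approximate observability for two shapes, growth rates $g_if(t)r^{-m}$ with $m\in\N$, and $H^2$ data, under a geometric condition on the eccentricities and the nucleation radii. Their proof compares the asymptotics of the Taylor coefficients of the CLD at length zero, so it needs infinitely many scalar outputs.
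\textit{(iii)} For one shape and one scalar output, the third moment, it is shown in \cite[Section 3.3]{BACGLS} that the nucleation is determined if there are no seeds, but that seeds and nucleation together are not.
We know of no earlier result that recovers both from finitely many chord counts.

We find how far the output of \cite{BS2} can be reduced. Call \emph{channel} a finite linear combination of bins of the chord length histogram. For $N$ shapes, set
\begin{equation}\label{eq:Mstar}
M^*=\begin{cases}N+1&\text{if $m$ is even},\\ N+\lceil N/m\rceil&\text{if $m$ is odd}.\end{cases}
\end{equation}
For square integrable PSDs with bounded support, the bound not being prescribed, we prove that:
\textit{(a)} if the $g_i$ have the same sign, every sensor with fewer than $M^*$ channels misses some nonzero solution;
\textit{(b)} if the shapes are distinct, $M^*$ suitable channels give approximate observability in any positive time, whatever the signs and the nucleation radii.
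Thus, for two growing shapes, the whole CLD can be replaced by three signals and never by two. The only exception is the diffusion-limited law $m=1$, which needs exactly four.

The number $N+1$ is the one suggested by finite-dimensional theory: there are $N$ unknown nucleation inputs, and a linear system with more outputs than inputs generically has no transmission zeros \cite{DW}. Here the extra outputs must also determine $N$ unknown functions, the seeds. They can do so because the transfer matrix has a branch point at the origin, and each branch gives new equations. There are infinitely many branches when $m$ is even, but only $m+1$ when $m$ is odd.

Playing a singularity of a Laplace transform against an entire function is a known device for equations with memory \cite{IP}. It is close in spirit to the entanglement principle for fractional operators \cite{FKU,FL}. We combine it with Kronecker's singular pencils \cite[Chapter XII]{Gant} to count the equations.

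\section{Evolution model and chord counts}

We recall the model of \cite{BS1,BS2}, for $N\geq1$ shapes. A crystal of shape $i$ and size $r$ is a spheroid with equatorial radius $r$ and polar radius $\eta_ir$. As in \cite{BS2}, $\eta_i>0$ is called its eccentricity. Such crystals appear or vanish at a radius $r_i>0$, and their PSD satisfies
\begin{equation}\label{eq:pde}
\frac{\partial\psi_i}{\partial t}+g_if(t)r^{-m}\frac{\partial\psi_i}{\partial r}=0,\qquad t\in[0,T],\quad r>r_i .
\end{equation}
Here $m\in\N=\{0,1,\dots\}$, $g_i\neq0$, and $f$ is continuous and not identically zero. All these parameters are known. Set
\[
p=m+1,\qquad \tau_i=\frac{r_i^p}{pg_i}.
\]
By a solution we mean a family of functions that are constant along the characteristics,
\begin{equation}\label{eq:sol}
\psi_i(t,r)=u_i\Big(\int_0^tf(s)\diff s+\tau_i-\frac{r^p}{pg_i}\Big).
\end{equation}
When $f$ changes sign, this agrees with the extension of \eqref{eq:pde} below $r_i$ used in \cite{BS2}. Time enters \eqref{eq:sol} only through $\int_0^tf$, whose range is a compact interval of positive length. After changing $T$ and translating $u$, \emph{we assume from now on that $f=1$}.

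Then $u_i$ is defined on $(-\infty,T]$ if $g_i>0$, and on $[0,+\infty)$ if $g_i<0$. Let $\infty_i=-\sign(g_i)\infty$ be the infinite end of this interval. On $[0,T]$, $u_i$ is the boundary value at $r_i$. Between $0$ and $\infty_i$, it describes the seeds. A \emph{state} is a family $u=(u_i)$ of real square integrable functions with bounded supports. Boundedness is the assumption of \cite{BS2} that no crystal reaches some radius $r^{\max}$, except that we do not fix $r^{\max}$ in advance (see Remark~\ref{rem:size}).

The cumulative CLD is
\begin{equation}\label{eq:Q}
Q(t,\ell)=\sum_{i=1}^N\int_{r_i}^{\infty}k_i(\ell,r)\psi_i(t,r)\diff r,\qquad
k_i(\ell,r)=1-\E\sqrt{\Big(1-\frac{\ell^2\alpha_{\eta_i}}{4r^2}\Big)_+},
\end{equation}
where
\[
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi
\]
and $(\phi,\theta)$ has law $\frac{\sin\theta}{4\pi}\diff\phi\diff\theta$ on $[0,2\pi]\times[0,\pi]$. Note that $\alpha_\eta$ lies between $1$ and $\eta^{-2}$. We allow $\ell=+\infty$, with $k_i=1$, which gives the total count.

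\begin{definition}[Sensor]
A \emph{channel} is a finite real linear combination of evaluations $Q\mapsto Q(\ell)$ at lengths $\ell\in(0,+\infty]$. A single evaluation is a \emph{plain count}. A \emph{sensor} $\Lambda$ is a family of $M$ channels. Its output is $y(t)=\Lambda Q(t,\cdot)\in\R^M$.
\end{definition}

Let $\rho_i(t)=r_i(1+t/\tau_i)^{1/p}$ be the characteristic issued from $r_i$, and let
\[
\kappa_i(\ell,t)=k_i(\ell,\rho_i(t))\rho_i'(t),\qquad K_i(t)=\Lambda\kappa_i(\cdot,t)\qquad(g_it\geq0).
\]
Denote by $K$ the $M\times N$ matrix with columns $K_i$. The substitution $r=\rho_i(t-s)$ in \eqref{eq:Q} gives, with oriented integrals,
\begin{equation}\label{eq:y}
y(t)=\sum_{i=1}^N\int_{\infty_i}^tK_i(t-s)u_i(s)\diff s .
\end{equation}

We have $1-\sqrt{1-x}=\sum_{n\geq1}b_nx^n$ with $b_n=\frac2\pi\int_0^1s^{2n-2}\sqrt{1-s^2}\diff s$. Set
\[
a_n(\eta)=\E\,\alpha_\eta^n,\qquad c_{in}=\frac{b_na_n(\eta_i)}{(2r_i)^{2n}},\qquad \nu_n=\frac{2n-1}{p},\qquad \ell_*=2\min_i r_i\min\{1,\eta_i\}.
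\]
Then $0<c_{in}\leq\ell_*^{-2n}$, and for $\ell<2\rho_i(t)\min\{1,\eta_i\}$,
\begin{equation}\label{eq:series}
\kappa_i(\ell,t)=\frac{r_i}{p\tau_i}\sum_{n\geq1}c_{in}\ell^{2n}\Big(1+\frac t{\tau_i}\Big)^{-1-\nu_n}.
\end{equation}
Some $\nu_n$ is an integer if and only if $m$ is even. This is the origin of the two cases in \eqref{eq:Mstar}.

\section{Observability analysis}

\begin{definition}[Observability]
A sensor gives \emph{approximate observability in time $T$} if $u=0$ is the only state whose output vanishes on $[0,T]$.
\end{definition}

\begin{theorem}[Lower bound]\label{th:lower}
Assume that the $g_i$ have the same sign. For every $T>0$ and every sensor with $M<M^*$ channels, there is a nonzero smooth state whose output vanishes on $[0,T]$.
\end{theorem}

\begin{theorem}[Matching sensors]\label{th:upper}
Assume that the $\eta_i$ are pairwise distinct. The signs of the $g_i$ are arbitrary. Each of the following gives approximate observability in every time $T>0$:
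\begin{itemize}
\item[(a)] some sensor with $M^*$ channels, all of whose lengths lie in $(0,\ell_*)$;
\item[(b)] if $m$ is even, the plain counts at almost any $N+1$ lengths in $(0,\ell_*)$;
\item[(c)] for every $m$, the plain counts at almost any $2N$ lengths in $(0,\ell_*)$.
\end{itemize}
\end{theorem}

In particular, plain counts attain $M^*$ for the usual growth laws $m=0,1,2$.

\begin{remark}\label{rem:size}
The state in Theorem~\ref{th:lower} is a difference of two smooth nonnegative states, which therefore have the same output. The proof also bounds the sizes involved. Let $g_i>0$. If $M\leq N$, the example fits below any prescribed radii $r_i^{\max}>\rho_i(T)$. If $N<M<M^*$, it fits as soon as $(r_i^{\max})^p>pg_i\big(T+(pN+1)X\big)$, where
\begin{equation}\label{eq:X}
X=\max_i\frac1{pg_i}\max\Big\{r_i,\frac{\bar\ell}{2\min\{1,\eta_i\}}\Big\}^p
\end{equation}
and $\bar\ell$ is the largest finite length used by the sensor ($\bar\ell=0$ if there is none).
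\end{remark}

We proceed in five steps. The first one collects properties of the kernel, and the second constructs the invisible states. The last three prove Theorem~\ref{th:upper}.

\step{1}{Properties of the kernel.}

\begin{lemma}\label{lem:density}
For $\eta\neq1$, the law of $\alpha_\eta$ has the density
\[
\frac{\eta^2}{\pi\sqrt{|1-\eta^2|}}\,\frac{\Psi(\eta^2a)}{\sqrt{|1-a|}}\quad\text{for $a$ between $1$ and $\eta^{-2}$},\qquad
\Psi(x)=\int_0^{\pi/2}\frac{\diff\vartheta}{(x\cos^2\vartheta+\sin^2\vartheta)^{3/2}} .
\]
The function $\Psi$ is positive and analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
Write $\alpha_\eta=1+(\beta-1)\cos^2\phi$ with $1/\beta=\eta^2+(1-\eta^2)\cos^2\theta$. Since $|\cos\theta|$ is uniform on $[0,1]$, $\beta$ has density $(2\eta)^{-1}|1-\eta^2|^{-1/2}\beta^{-3/2}|\eta^{-2}-\beta|^{-1/2}$ between $1$ and $\eta^{-2}$. Given $\beta$, $\alpha_\eta$ has density $\pi^{-1}|(a-1)(\beta-a)|^{-1/2}$ between $1$ and $\beta$. Multiply the two densities and integrate in $\beta$, with the substitution $\beta=a\cos^2\vartheta+\eta^{-2}\sin^2\vartheta$.
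\end{proof}

\begin{lemma}\label{lem:indep}
Let the $\eta_i$ be pairwise distinct, let $\sigma_i>0$, and let $n_0,d\geq1$ be integers. The $N$ sequences $\big(a_n(\eta_i)\sigma_i^n\big)_{n\in n_0+d\N}$ are linearly independent over $\C$.
\end{lemma}

\begin{proof}
Consider a linear relation with coefficients $\gamma_i$. The measure $\sum_i\gamma_i\operatorname{law}(\sigma_i\alpha_{\eta_i})$ has compact support in $(0,\infty)$ and annihilates $x^{n_0}P(x^d)$ for every polynomial $P$. By the Weierstrass theorem, it is zero. If some $\eta_i=1$, this shape gives the only atom, so its coefficient vanishes and we discard it.

The other laws have densities proportional to $|x-\sigma_i|^{-1/2}\Psi(x/e_i)$ between $\sigma_i$ and $e_i=\sigma_i/\eta_i^2$. Fix a value $e$ among the $e_i$. On the right and on the left of $e$, the total density has the form $A_\pm(x)+|x-e|^{-1/2}B_\pm(x)$, with $A_\pm$ and $B_\pm$ analytic at $e$. It vanishes, and integer and half-integer powers cannot cancel, so $A_\pm=0$. Hence, near $e$,
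\[
0=A_+(x)-A_-(x)=\Psi(x/e)\sum_{i:\,e_i=e}\gamma_i'\,|x-\sigma_i|^{-1/2},
\]
where $\gamma_i'$ is $\gamma_i$ times a nonzero constant. The $\sigma_i=e\eta_i^2$ in this sum are distinct and differ from $e$. Dividing by $\Psi(x/e)$ and differentiating repeatedly at $e$ gives a Vandermonde system in the numbers $1/(\sigma_i-e)$. So all these $\gamma_i$ vanish.
\end{proof}

The next lemma allows the lower bound to cover all lengths, including those for which the kernel is singular at the nucleation radius. Let $\mathcal D'_+$ be the convolution algebra of real distributions on $\R$ with support bounded below \cite{Schwartz}. Let $\A$ be the space of locally integrable functions that vanish for $t<0$ and, on some interval $(0,\delta)$, are finite sums of terms $t^{k/2}(\log t)^ja(t)$. Here $k\geq-1$ and $j\geq0$ are integers and $a$ is analytic at $0$. The substitution $s=ts'$ in the convolution integral shows that $\A$ is stable under convolution. We say that a distribution \emph{starts at $0$} if its support lies in $[0,\infty)$ and contains $0$.

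\begin{lemma}\label{lem:germ}
(i) If $g_i>0$ and $\ell\in(0,+\infty]$, then $\kappa_i(\ell,\cdot)$, extended by zero for $t<0$, belongs to $\A$.

(ii) If $\Delta\in\A$ starts at $0$, it has a convolution inverse supported in $[0,\infty)$.
\end{lemma}

\begin{proof}
(i) The case $\ell=+\infty$ is clear. Otherwise $k_i=1-x^{-1/2}J(x)$, with $x=4r^2/\ell^2$ and $J(x)=\E\sqrt{(x-\alpha_{\eta_i})_+}$. Along $r=\rho_i(t)$ we have $x=x_0+\xi(t)$, where $\xi$ is analytic, $\xi(0)=0$ and $\xi'(0)>0$. So it suffices to show that $J(x_0+\xi)$ has the required form for small $\xi>0$. This is clear if $\eta_i=1$.

If $\eta_i\neq1$, then on each side of $x_0$ the density of Lemma~\ref{lem:density} is $|a-x_0|^\beta$ times a function analytic at $x_0$, with $\beta\in\{0,-\frac12\}$. The values $a>x_0$ contribute a convolution of two elements of $\A$. For small fixed $\epsilon$, the values $a<x_0-\epsilon$ contribute an analytic function. What remains is
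\[
\int_0^\epsilon\sqrt{\xi+s}\;s^\beta\sum_{l\geq0}e_ls^l\diff s,
\]
where the series has radius of convergence greater than $\epsilon$. By scaling, the part $s<2\xi$ is $\xi^{3/2+\beta}$ times an analytic function. The part $s>2\xi$ equals
\[
\sum_{k,l\geq0}\binom{1/2}{k}e_l\,\xi^k\int_{2\xi}^\epsilon s^{1/2+\beta+l-k}\diff s .
\]
The upper limits give a power series in $\xi$, the lower limits give $\xi^{3/2+\beta}$ times a power series, and the terms with exponent $-1$ give $\log(\epsilon/2\xi)$ times a power series. All three converge absolutely for $|\xi|<\epsilon/2$.

(ii) Near $0$, $\Delta$ is a convergent series $\sum_\gamma t^\gamma R_\gamma(\log t)$ over $\gamma\in\{-\frac12,0,\frac12,\dots\}$, with polynomials $R_\gamma$. Let $\gamma_0$ be the first index with $R_{\gamma_0}\neq0$. Take an integer $n>\gamma_0+1$ and a smooth cutoff $\chi$ with small support, equal to $1$ near $0$. Then $\chi\Delta-\sum_{\gamma\leq n}t_+^\gamma R_\gamma(\log t)$ is of class $C^n$ on $\R$, with derivatives of polynomial growth. Its Laplace transform is $O(|\lambda|^{-n})$ for $\re\lambda\geq1$.

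The transform of $t_+^\gamma(\log t)^j$ is $\partial_\gamma^j\big(\Gamma(\gamma+1)\lambda^{-\gamma-1}\big)$. So the transform of $\chi\Delta$ is $\lambda^{-\gamma_0-1}\big(R(\log\lambda)+o(1)\big)$ as $|\lambda|\to\infty$ in this half-plane, with a nonzero polynomial $R$. Its reciprocal is holomorphic and polynomially bounded in a right half-plane. It is therefore the transform of a distribution $V$ supported in $[0,\infty)$. Finally, $\Delta*V=\delta_0+W$ with $W$ supported in some $[\delta',\infty)$, $\delta'>0$. The Neumann series inverting $\delta_0+W$ is locally finite.
\end{proof}

\step{2}{Invisible states.}

We use the following \emph{cofactor construction} twice. Let $A$ be a matrix over a commutative ring, and let $\Delta$ be a minor of size $k$, smaller than the number of columns. The minor of size $0$ is the unit. Add one column to those of $\Delta$. Let $v$ be the vector of signed maximal minors of the resulting $k\times(k+1)$ matrix, completed by zeros. Then $\pm\Delta$ is an entry of $v$, and each entry of $Av$ is zero or, up to sign, a minor of $A$ of size $k+1$.

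\begin{proof}[Proof of Theorem~\ref{th:lower}]
Reversing time if necessary, assume $g_i>0$. Extend $K$ by zero for $t<0$, so that \eqref{eq:y} reads $y=K*u$. Minors are taken with respect to convolution.

\smallskip
\emph{Case 1: $M\leq N$.} Add zero channels so that $M=N$. By Lemma~\ref{lem:germ}(i), the minors of $K$ of positive size lie in $\A$. Let $k$ be the largest size of a minor that starts at $0$.

If $k=N$, then by Lemma~\ref{lem:germ}(ii) and Cramer's rule, $K$ has an inverse supported in $[0,\infty)$. Take a nonzero $\varphi\in C_c^\infty((-\epsilon,0);\R^N)$ and set $u=K^{-1}*\varphi$. This function is smooth and supported in $[-\epsilon,\infty)$, and $K*u=\varphi$ vanishes for $t\geq0$. Since $\varphi\neq0$, $u$ does not vanish on $(-\epsilon,0)$.

If $k<N$, the cofactor construction gives $v$, supported in $[0,\infty)$, and $\delta\in(0,T]$ such that $K*v$ vanishes on $(-\infty,\delta)$ while $v$ does not. The same holds for $v*\varphi$ if $\varphi$ is a mollifier supported in a small interval $(0,\epsilon)$. Take $u(t)=(v*\varphi)(t-T+\delta)$.

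\smallskip
\emph{Case 2: $N<M<M^*$.} Then $p$ is even and $M-N<N/m$, that is,
\begin{equation}\label{eq:count}
(p-1)M<pN .
\end{equation}
Let $\tilde K$ have columns $\tilde K_i(x)=K_i(x-\tau_i)$, and let $X$ be given by \eqref{eq:X}. Note that $0<\tau_i\leq X$. Let $Y_\sigma\in\mathcal D'_+$ be the kernel of the fractional derivative of order $\sigma$, whose Laplace transform is $\lambda^\sigma$. It is supported in $[0,\infty)$ and equals $x^{-1-\sigma}/\Gamma(-\sigma)$ for $x>0$. Moreover, $Y_\sigma*Y_{\sigma'}=Y_{\sigma+\sigma'}$, $Y_0=\delta_0$ and $Y_1=\delta_0'$. We claim that
\begin{equation}\label{eq:frac}
\tilde K'=\sum_{j=0}^{p-1}Y_{j/p}*L_j ,
\end{equation}
where the $L_j$ are matrices of distributions supported in $[0,X]$.

Let $\ell$ be a finite length of the sensor. By \eqref{eq:series} and the integral formula for $b_n$,
\[
\kappa_i(\ell,x-\tau_i)=\sum_{n\geq1}x^{-1-\nu_n}\int\xi^{\nu_n-1/p}\diff\omega(\xi),\qquad x>X,
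\]
for a finite positive measure $\omega$ on $[0,X]$. It is obtained by the substitution $\xi=\tau_i\big(s\ell\sqrt{\alpha_{\eta_i}}/2r_i\big)^p$. Since $p$ is even, the $\nu_n$ are exactly the numbers $\sigma+k$ with $k\in\N$ and $\sigma\in\{\frac1p,\frac3p,\dots,\frac{p-1}p\}$. For $0\leq\xi<x$, the binomial series and the Beta integral give
\[
\sum_{k\geq0}\xi^kx^{-1-\sigma-k}=\sigma\int_0^1(x-s\xi)^{-1-\sigma}(1-s)^{\sigma-1}\diff s .
\]
No such $\sigma$ is an integer. So, for $x>X$, $\kappa_i(\ell,x-\tau_i)$ coincides with $\sum_\sigma Y_\sigma*\omega_\sigma$, for some finite measures $\omega_\sigma$ on $[0,X]$. The difference also vanishes for $x<0$, so it is supported in $[0,X]$ and goes into the term $j=0$. For $\ell=+\infty$, $\kappa_i(\ell,x-\tau_i)$ is a multiple of $Y_{-1/p}$ for $x>X$, and $Y_{-1/p}'=Y_{(p-1)/p}$. Differentiating and combining the lengths proves \eqref{eq:frac}.

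We look for $v=\sum_{j=0}^{p-1}Y_{j/p}*v_j$, where each $v_j$ is a vector of $N$ compactly supported distributions. Then
\[
\tilde K'*v=\sum_{j=0}^{p-1}Y_{j/p}*z_j,\qquad z_j=\sum_{l\leq j}L_{j-l}*v_l+\sum_{l>j}L_{p+j-l}'*v_l .
\]
The conditions $z_1=\dots=z_{p-1}=0$ are $(p-1)M$ linear equations in $pN$ unknowns, with coefficients supported in $[0,X]$. By \eqref{eq:count}, the cofactor construction applies to a nonzero minor of largest size. It gives a nonzero solution $(v_j)$ supported in $[0,(pN-1)X]$. Then $\tilde K'*v=z_0$ is supported in $[0,pNX]$.

We have $v\neq0$. Indeed, its Laplace transform at $\lambda=w^p$ is $\sum_jw^j\hat v_j(w^p)$, where the $\hat v_j$ are entire, and the $p$ terms involve different powers of $w$.

Take a nonzero $\varphi\in C_c^\infty(0,X/2)$ and set $\tilde u=v*\varphi'$. This function is smooth and supported in $[0,\infty)$. It is nonzero, as its Laplace transform shows, and it is analytic on $((pN-\frac12)X,\infty)$. So it does not vanish identically on $(0,pNX)$. With $t_0=(pN+1)X$, define
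\[
u_i(s)=\tilde u_i(s+t_0-\tau_i).
\]
Since $t_0-\tau_i\geq pNX$, this state is nonzero on $(-\infty,0)$. Its output is
\[
y(t)=(\tilde K*\tilde u)(t_0+t)=(z_0*\varphi)(t_0+t)=0\qquad\text{for all }t\geq0 .
\]
In both cases, the bounds of Remark~\ref{rem:size} follow from \eqref{eq:sol} and the support of $u$.
\end{proof}

\step{3}{From observability to a comparison of branches.}

For $\nu>-1$, consider the exponential integral $E_{1+\nu}(x)=\int_1^\infty\xi^{-1-\nu}e^{-x\xi}\diff\xi$. It extends to the universal cover of $\C\setminus\{0\}$: if $\arg x=\vartheta$, integrate along the unit circle from $1$ to $e^{-\ii\vartheta}$, then radially to infinity. On this path $|\xi^{-1-\nu}|\leq1$, so
\begin{equation}\label{eq:Ebound}
|E_{1+\nu}(x)|\leq|\vartheta|e^{|x|}+1/|x| .
\end{equation}
For $\nu\notin\N$, $E_{1+\nu}(x)-\Gamma(-\nu)x^\nu$ is entire \cite[\S8.19]{DLMF}. By the reflection formula, and by continuity at integer $\nu$,
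\begin{equation}\label{eq:Emono}
E_{1+\nu}(xe^{2\pi\ii})-E_{1+\nu}(x)=\beta(\nu)x^\nu,\qquad \beta(\nu)=-\frac{2\pi\ii\,e^{\ii\pi\nu}}{\Gamma(1+\nu)}\neq0 .
\end{equation}

For $\im\lambda<0$ and $|\ell|<\ell_*$, define, with principal branches,
\[
h_i(\lambda,\ell)=\sum_{n\geq1}c_{in}\ell^{2n}E_{1+\nu_n}(\tau_i\lambda).
\]
By \eqref{eq:Ebound}, $h_i$ extends in $\lambda$ to the universal cover. Let $h_i^j$ be its branch on $\{\im\lambda<0\}$ after $j\geq0$ turns around the origin. Let $\mathcal Z=\{e^{2\pi\ii\nu_n}:n\geq1\}$, which is a set of $p$-th roots of unity. By \eqref{eq:Emono},
\begin{equation}\label{eq:branches}
h_i^j=h_i+\sum_{\zeta\in\mathcal Z}(1+\zeta+\dots+\zeta^{j-1})\,d_{i\zeta},\qquad
d_{i\zeta}=\sum_{n:\,e^{2\pi\ii\nu_n}=\zeta}c_{in}\ell^{2n}\beta(\nu_n)(\tau_i\lambda)^{\nu_n}.
\end{equation}
For a sensor with lengths in $(0,\ell_*)$, let $H^j(\lambda)$ be the matrix with columns $\Lambda h_i^j(\lambda,\cdot)$.

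\begin{proposition}\label{prop:crit}
Let $\Lambda$ be a sensor with lengths in $(0,\ell_*)$. Assume that
\begin{itemize}
\item[(C1)] $K(0)$ has rank $N$;
\item[(C2)] for some $\lambda_0$ with $\im\lambda_0<0$ and some finite set $\mathcal J\subset\N$ containing $0$, the vectors $H^j(\lambda_0)w_j$, $j\in\mathcal J$, are all equal only if all the $w_j\in\C^N$ are zero.
\end{itemize}
Then $\Lambda$ gives approximate observability in every time $T>0$.
\end{proposition}

\begin{proof}
Let $u$ be a state with $y=0$ on $[0,T]$.

\emph{Continuation to complex times.} For small $\delta\in(0,T]$, the series \eqref{eq:series} extends $K_i$ to a bounded holomorphic function on the half-plane $\sign(g_i)\re t>-2\delta$. Hence $K$ and
\[
y_0(t)=\sum_i\int_{\infty_i}^0K_i(t-s)u_i(s)\diff s
\]
are holomorphic and bounded, as are their derivatives, on the strip $\Sigma=\{|\re t|<\delta\}$. By \eqref{eq:y},
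\begin{equation}\label{eq:V1}
y_0(t)+\int_0^tK(t-s)u(s)\diff s=0,\qquad 0\leq t<\delta .
\end{equation}
Differentiate and multiply by a left inverse $B$ of $K(0)$. Almost everywhere on $[0,\delta)$,
\begin{equation}\label{eq:V2}
u(t)=-By_0'(t)-\int_0^tBK'(t-s)u(s)\diff s .
\end{equation}
Picard iteration along the segments $[0,t]\subset\Sigma$ gives a holomorphic solution $v$ of \eqref{eq:V2} on $\Sigma$, with $|v(t)|\leq Ce^{C|t|}$. By Gronwall's lemma, $v=u$ almost everywhere on $[0,\delta)$. By analytic continuation, \eqref{eq:V1} holds on all of $\Sigma$ with $v$ in place of $u$.

\emph{Laplace transform.} Write $\Lap g(\lambda)=\int_0^{\ii\infty}g(t)e^{-\lambda t}\diff t$. The substitution $\xi=1+t/\tau_i$ in \eqref{eq:series} and a rotation of the path give
\[
\Lap K(\lambda)=H^0(\lambda)\operatorname{diag}\big(r_ie^{\tau_i\lambda}/p\big),\qquad\im\lambda<0 .
\]
For $s$ between $0$ and $\infty_i$, Cauchy's theorem gives
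\[
\Lap\big[K_i(\cdot-s)\big](\lambda)=e^{-\lambda s}\Big(\Lap K_i(\lambda)-\int_0^{-s}K_i(t)e^{-\lambda t}\diff t\Big).
\]
So, for $\im\lambda\leq-C-1$, the transform of \eqref{eq:V1} is
\begin{equation}\label{eq:key}
\Lap K\,(U+\Lap v)=F,
\end{equation}
where
\[
U_i(\lambda)=\int_{\infty_i}^0u_i(s)e^{-\lambda s}\diff s,\qquad
F(\lambda)=\sum_i\int_{\infty_i}^0u_i(s)e^{-\lambda s}\int_0^{-s}K_i(t)e^{-\lambda t}\diff t\diff s .
\]
Since $u$ has bounded support, $U$ and $F$ are entire of exponential type.

\emph{Comparison of the branches.} By \eqref{eq:key}, the minors of size $N+1$ of $[H^0\ F]$ vanish on a half-plane. Continue them around the origin. As $F$ is single-valued, $[H^j\ F]$ has rank at most $N$ for all $j$ and all $\im\lambda<0$. Condition (C2) persists near $\lambda_0$, and it forces each $H^j$, $j\in\mathcal J$, to be injective. So, near $\lambda_0$, we can write $F=H^jw_j$ for every $j\in\mathcal J$, and (C2) gives $F=0$. Therefore $F\equiv0$.

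\emph{Conclusion.} The matrix $H^0$ is injective outside a discrete set, so \eqref{eq:key} gives $U=-\Lap v$ for $\im\lambda\leq-C-1$. Thus $U$ is bounded there and tends to $0$ as $\im\lambda\to-\infty$. Since $u$ is real, $U$ is also bounded for $\im\lambda\geq C+1$. By the Phragm\'en--Lindel\"of principle in the remaining strip and Liouville's theorem, $U=0$. Hence $u_i=0$ if $g_i<0$, and $u_i=0$ on $(-\infty,0)$ if $g_i>0$. For the growing shapes, \eqref{eq:V1} now holds on all of $[0,T]$ with $y_0=0$. Differentiation, (C1) and Gronwall's lemma give $u=0$.
\end{proof}

\step{4}{Independence of the branches.}

\begin{lemma}\label{lem:branches}
Let the $\eta_i$ be pairwise distinct. For $\lambda_0=-\ii\epsilon$ with $\epsilon>0$ small, the functions $h_i(\lambda_0,\cdot)$ and $d_{i\zeta}(\lambda_0,\cdot)$, for $1\leq i\leq N$ and $\zeta\in\mathcal Z$, are linearly independent on $(0,\ell_*)$. So are the $N$ functions $\kappa_i(\cdot,0)$.
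\end{lemma}

\begin{proof}
By Lemma~\ref{lem:indep}, the sequences $(c_{in})_{n\geq n_0}$ are independent for every $n_0$. With \eqref{eq:series}, this proves the last assertion.

The coefficient of $\ell^{2n}$ in $d_{i\zeta}(\lambda_0,\cdot)$ is $\epsilon^{\nu_n}D_{i\zeta}(n)$, where $D_{i\zeta}(n)$ does not depend on $\epsilon$. The sequences $D_{i\zeta}$ are independent. Indeed, different $\zeta$ give disjoint supports. If $e^{2\pi\ii\nu_{n_0}}=\zeta$ and $n=n_0+pl$, then $\nu_n=\nu_{n_0}+2l$, and
\[
D_{i\zeta}(n)=\gamma_i\,(-1)^lb_n4^{-n}\beta(\nu_n)\;a_n(\eta_i)\,|pg_i|^{-2n/p}
\]
with $\gamma_i\neq0$ independent of $l$. So Lemma~\ref{lem:indep} applies.

Choose $n_1$ such that the $D_{i\zeta}$ remain independent on $\{1,\dots,n_1\}$. Choose $n_2$ such that the $(c_{in})_n$ remain independent on $\{n_1+p,\dots,n_2\}$. Suppose that $\sum v_ih_i+\sum w_{i\zeta}d_{i\zeta}=0$ at $\lambda_0$. By \eqref{eq:Ebound}, the coefficients with $n\leq n_1$ give
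\[
|w|\leq C\epsilon^{-1-\nu_{n_1}}|v| .
\]
For $n_1+p\leq n\leq n_2$, we have $\nu_n\geq\nu_{n_1}+2>0$, and $E_{1+\nu_n}(\tau_i\lambda_0)\to1/\nu_n$ as $\epsilon\to0$. For small $\epsilon$, these coefficients therefore give
\[
|v|\leq C\epsilon^{\nu_{n_1}+2}|w| .
\]
The constant $C$ does not depend on $\epsilon$. Hence $v=0$ and $w=0$ once $C^2\epsilon<1$.
\end{proof}

\step{5}{Proof of Theorem~\ref{th:upper}.}

\begin{proof}
Fix $\lambda_0$ as in Lemma~\ref{lem:branches}. Each of (C1) and (C2) says that some matrix has a nonzero minor of a given size. For plain counts, these minors are analytic in the lengths. So each condition holds for almost all choices of lengths as soon as it holds for one. Recall also that $n$ independent functions remain independent on some set of $n$ points. In particular, (C1) holds for almost any $M\geq N$ plain counts.

\smallskip
\emph{Proof of (c).} By \eqref{eq:branches} and Lemma~\ref{lem:branches}, the $2N$ functions $h_i^0,h_i^1$ are independent. So $[H^0\ H^1]$ is invertible for some $2N$ lengths. This gives (C2) with $\mathcal J=\{0,1\}$.

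\smallskip
\emph{Proof of (b).} Here $p$ is odd, so $1\in\mathcal Z$. By \eqref{eq:branches},
\[
H^{kp}=A_0+kp\,A_1,\qquad k\in\N,
\]
where $A_0$ and $A_1$ have columns $\Lambda h_i$ and $\Lambda d_{i1}$.

We first choose $N+1$ lengths such that $aA_0+bA_1$ is injective for all $(a,b)\in\C^2\setminus\{0\}$. To a point $([a:b],[w])$ of $\mathbb P^1(\C)\times\mathbb P^{N-1}(\C)$, attach the function $\sum_iw_i(ah_i+bd_{i1})$ of $\ell$. It is analytic and nonzero by Lemma~\ref{lem:branches}, so it has countably many zeros. Given a nonempty algebraic subset, pick a point in each irreducible component, and a length at which none of the attached functions vanishes. Imposing the equation at this length lowers the dimension of the subset. The whole space has dimension $N$, so after $N+1$ lengths no point is left, as required.

We now check (C2) with $\mathcal J=\{0,p,\dots,Np\}$. Suppose that $(A_0+kpA_1)w_k=F$ for $0\leq k\leq N$. If $F=0$, all $w_k$ vanish. Suppose that $F\neq0$, so that no $w_k$ vanishes, and let $W\subset\C^N$ be their span. Among these $N+1$ vectors, take a relation $\sum\gamma_kw_k=0$ of minimal support. It has at least two terms, so $w=\sum kp\gamma_kw_k$ is nonzero by minimality. We have $A_1w=(\sum\gamma_k)F$, and $A_1$ is injective. Hence $F\in A_1W$, and therefore $A_0W\subset A_1W$. The endomorphism $A_1^{-1}A_0$ of $W$ has an eigenvector. This contradicts the choice of the lengths.

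\smallskip
\emph{Proof of (a).} By (b), we may assume that $m$ is odd. Choose a finite subset of $(0,\ell_*)$ on which both families of Lemma~\ref{lem:branches} remain independent. A sensor with $M^*$ channels using these lengths is a real matrix of coefficients, and the minors in (C1) and (C2) are polynomials in its entries. A nonzero complex polynomial is nonzero at almost every real point. So it suffices to satisfy each condition with complex coefficients. For (C1) this is clear.

With complex coefficients, the vectors $\Lambda h_i$ and $\Lambda d_{i\zeta}$ can be prescribed freely. Let $\zeta_1=e^{2\pi\ii/p}\in\mathcal Z$, and prescribe $\Lambda d_{i\zeta}=0$ for $\zeta\neq\zeta_1$. Then
\[
H^j=A_0+z_jA_1,\qquad z_j=\frac{1-\zeta_1^j}{1-\zeta_1},
\]
where $A_0$ and $A_1$ are arbitrary $M^*\times N$ matrices. The numbers $z_0,\dots,z_m$ are distinct.

Write $N$ as a sum of $\lceil N/m\rceil$ positive integers, each at most $m$. For each summand $n$, take the $(n+1)\times n$ Kronecker block $P(x)\mapsto(x-z)P(x)$, acting on polynomials of degree less than $n$. Let $A_0+zA_1$ be the direct sum of these blocks. It has $N$ columns and $M^*$ rows. Suppose that the vectors $H^jw_j$, $0\leq j\leq m$, are all equal. In each block, their common value is a polynomial of degree at most $m$ with $m+1$ roots. So it is zero, and all the $w_j$ vanish. This is (C2).
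\end{proof}

\begin{remark}\label{rem:mixed}
For arbitrary signs of the $g_i$, the number $N+1$ in (b) is still optimal among generic plain counts in $(0,\ell_*)$. For almost any $M\leq N$ of them, $K(0)$ has rank $M$. Consider the states supported in $[-1,T+1]$. By \eqref{eq:y}, the map $u\mapsto y'\in L^2(0,T;\R^M)$ is a compact perturbation of $u\mapsto K(0)u|_{[0,T]}$, which is onto with infinite-dimensional kernel. So its kernel is infinite-dimensional too, and $y(0)=0$ imposes only $M$ more conditions.
\end{remark}

\begin{remark}
The role of parity is tied to the form \eqref{eq:pde} used in \cite{BS2}. For the conservative equation $\partial_t\psi_i+\partial_r(g_ifr^{-m}\psi_i)=0$, the solutions are those of \eqref{eq:sol} multiplied by $r^m$. The kernel becomes $g_ik_i(\ell,\rho_i(t))$, and \eqref{eq:series} holds, up to a constant factor, with $\nu_n=2n/p-1>-1$. Now $1\in\mathcal Z$ for every $m$. Case 1 of Step 2, Steps 3 and 4, and the proof of (b) apply without change. For that equation, with distinct shapes and $g_i$ of the same sign, the least number of channels is thus $N+1$ for all $m\in\N$.
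\end{remark}

\section{Observer with finitely many channels}

The BFN algorithm \cite{AB} alternates forward and backward Luenberger observers on $[0,T]$. In \cite{BS1,BS2} it is fed with the whole CLD. By Theorem~\ref{th:upper}, $M^*$ signals are enough.

We write the algorithm along the characteristics, where the state is constant. Fix bounded intervals $I_i$, contained in the domains of the $u_i$ and known to contain their supports. Let $\mathcal X=\prod_iL^2(I_i)$. Its norm corresponds to a weighted $L^2$ norm of the PSDs, which the transport preserves. Formula \eqref{eq:y} reads $y(t)=\mathcal C(t)u$, where $\mathcal C(t):\mathcal X\to\R^M$ is bounded and continuous in $t$. Given a gain $\mu>0$ and a guess $\hat u^0(0)\in\mathcal X$, define for $n\geq0$
\begin{align*}
\frac{\mathrm d\hat u^{2n}}{\mathrm dt}&=-\mu\,\mathcal C(t)^*\big(\mathcal C(t)\hat u^{2n}-y(t)\big),&\hat u^{2n}(0)&=\hat u^{2n-1}(0)\quad\text{if }n\geq1,\\
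\frac{\mathrm d\hat u^{2n+1}}{\mathrm dt}&=+\mu\,\mathcal C(t)^*\big(\mathcal C(t)\hat u^{2n+1}-y(t)\big),&\hat u^{2n+1}(T)&=\hat u^{2n}(T).
\end{align*}

\begin{theorem}
Under the assumptions of Theorem~\ref{th:upper}, and for any of its sensors, $\hat u^{2n}(0)\to u$ in $\mathcal X$, for all $T>0$, all $\mu>0$ and all initial guesses.
\end{theorem}

\begin{proof}
The argument is that of \cite{Haine} and \cite[Theorem 3.9]{BASG}. Let $S$ map $e(0)$ to $e(T)$ for the forward error equation $\dot e=-\mu\,\mathcal C^*\mathcal Ce$. The inner product of a forward and a backward error is constant in time. So the backward pass is $S^*$, and the error after $n$ cycles is $(S^*S)^ne(0)$. Moreover,
\[
\|Se(0)\|^2=\|e(0)\|^2-2\mu\int_0^T|\mathcal C(t)e(t)|^2\diff t .
\]
If the integral vanishes, then $e$ is constant with zero output, so $e=0$. Thus $0\leq S^*S\leq\mathrm{Id}$, and $1$ is not an eigenvalue. By the spectral theorem, $(S^*S)^n\to0$ strongly.
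\end{proof}

\begin{remark}
The reconstruction from these sensors is severely ill-posed. If $g_1>0$, take $u_1(s)=\chi(s)\cos(\omega s)$ with a nonzero $\chi\in C_c^\infty(-\infty,0)$, and $u_i=0$ for $i>1$. Since $K_1$ is smooth, the output decays faster than any power of $\omega$. So no H\"older stability estimate holds under a Sobolev bound on the state.
\end{remark}

\section{Conclusion}

For $N$ distinct spheroidal shapes that grow together or dissolve together according to \eqref{eq:pde}, with no prescribed maximal size, approximate observability requires exactly $M^*$ channels. This number does not depend on the observation time, the eccentricities, the nucleation radii or the values of the $g_i$. The infinite-dimensional output of \cite{BS2} can therefore be cut down to $M^*$ signals, and no further, and the BFN algorithm still converges.

Three questions remain open. When some shapes grow while others dissolve, $M^*$ channels suffice, but our only lower bound is that of Remark~\ref{rem:mixed}. For odd $m\geq3$, we do not know whether $M^*$ is always attained by plain counts. Finally, for odd $m$, a prescribed maximal radius below the one in Remark~\ref{rem:size} might allow fewer channels.

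\end{document}
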